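# Sharp Lipschitz bounds for inexact descent directions in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact projected gradient method of Fukuda and Graña Drummond accepts any search direction that solves its subproblem with relative error $\sigma$. The exact direction is not Lipschitz continuous, and we determine how much regularity the tolerance can buy. Consider unconstrained problems with $m\ge2$ objectives and $n\ge2$ variables, and let $0<\sigma\le1/2$. The least Lipschitz constant of a direction computed from the Jacobian alone, relative to the largest change in a gradient, has order $\sqrt{\min\{n,\log m\}/\sigma}$. For small $\sigma$ and any Lipschitz rule, this amplification can recur at arbitrarily many consecutive iterations on smooth strongly convex problems. For $m\ge3$, the corresponding order is $1/\sqrt\sigma$ for the Lorentz cone and $\sqrt{\min\{n,m\}/\sigma}$ for the worst ordering cone. Scalarization compatible directions attain all three orders. If the Jacobian is Lipschitz, and the direction may depend on the whole objective and need not be scalarization compatible, order $1/\sqrt\sigma$ suffices for all dimensions and cones. With constraints, Lipschitz dependence on the point can be impossible: for two convex quadratics on a half-plane, no tolerance $\sigma<1$ allows a Hölder exponent above $1/2$.

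**Keywords:** Vector optimization; Projected gradient method; Inexact directions; Lipschitz selection; Lower bounds

## 1 Introduction

Fix a pointed closed convex cone $K\subset\mathbb R^m$ that has interior points, and write $y\preceq y'$ when $y'-y\in K$. Given a $C^1$ map $F\colon\mathbb R^n\to\mathbb R^m$ and a nonempty closed convex set $C\subseteq\mathbb R^n$, consider the problem

$$\begin{array}{ll}\min & F(x)\\ \text{s.t.} & x\in C.\end{array}\tag{1}$$

Its weakly efficient solutions are the points $x\in C$ such that $F(x)-F(z)\notin\operatorname{int}(K)$ for all $z\in C$. The Paretian cone $K=\mathbb R^m_+$ gives multiobjective optimization.

The steepest descent method [8, 12] and the projected gradient method [9, 11] obtain a search direction for (1) from a min-max subproblem. Fukuda and Graña Drummond [10], extending [12] to the constrained case, allow a relative error $\sigma\in[0,1)$ in this subproblem. For $K$-convex objectives satisfying a completeness assumption, they prove convergence to a weakly efficient solution. Their theorem requires each direction to be *scalarization compatible*, that is, to be the projected gradient direction of a weighted sum of the objectives.

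In scalar optimization more is true. The direction is a Lipschitz function of the gradient, and for smooth convex objectives a short step does not increase the distance between two runs. The exact vector direction is continuous [9], but Svaiter [22] showed that, for unconstrained problems with Lipschitz gradients, its optimal Hölder exponent is $1/2$. Chen, Fernando, Ying and Chen [5] use $1/2$-Hölder continuity with respect to the Jacobian, and Huang and Chen [13] study regimes in which the exact direction is more regular. A quadratic penalty on the weights restores Lipschitz continuity [7, 23], with an absolute error and with estimates that involve bounds on the gradients.

Since [10] leaves the choice among approximate directions to the user, one may ask how stable the *best* choice can be. We measure a change in the Jacobian by the largest change in a scalarized gradient, and prove the following results.

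- For the Paretian cone, $C=\mathbb R^n$, $m,n\ge2$ and $0<\sigma\le1/2$, the least Lipschitz constant of a rule that maps Jacobians to $\sigma$-approximate directions is, up to absolute factors,
$$\sqrt{\min\{n,\log m\}/\sigma}.$$
The lower bound covers all such rules, and the upper bound is attained by scalarization compatible ones. We also find the order for the Lorentz cone and for the worst cone.
- In the same Paretian setting, for small $\sigma$, every Lipschitz rule suffers this amplification at each of any prescribed number of iterations, on a suitable smooth problem with condition number at most $3$.
- If $C=\mathbb R^n$ and the Jacobian is $L$-Lipschitz, a field of $\sigma$-approximate directions tailored to $F$ can be $5L/\sqrt\sigma$-Lipschitz, whatever the cone and the dimensions. This field need not be scalarization compatible.
- On a half-plane, even a tailored field may have no Hölder exponent above $1/2$, for any $\sigma<1$.

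To our knowledge, neither the unavoidable growth with the number of objectives nor its disappearance for tailored fields was known.

Several of our tools come from other areas. The rules use Nesterov's smoothing [20] and Gibbs measures, as in [16]. The lower bound adapts the passage from Lipschitz retractions to linear projections due to Lindenstrauss [19] and Johnson and Lindenstrauss [15]. The tailored fields come from a variational formula related to the Lasry–Lions regularization [18] and to the explicit Kirszbraun extension in [1]. The closest quantitative results that we know concern other problems. Selecting a point from each convex body in $\mathbb R^n$ requires a Lipschitz constant of order $\sqrt n$ (see [21]). Accuracy is traded against Lipschitz continuity for the center of moving planar points in [3], and for soft-max functions in [6].

Section 2 fixes the notation and collects basic estimates. Lipschitz rules are constructed in Section 3 and shown to be optimal in Section 4. Section 5 transfers the bounds to the iterates. Section 6 treats tailored fields and constraints, and Section 7 comments on the scope of the results.

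## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_i$ for the canonical basis vectors, and $\log$ for the natural logarithm. As in [10], let $G$ be a compact set, not containing $0$, whose convex hull $W$ generates the dual cone $K^*$. For $y\in\mathbb R^m$ and $J\in\mathbb R^{m\times n}$, put

$$\varphi(y)\doteq\max_{w\in G}\langle w,y\rangle,\qquad |y|_G\doteq\max_{w\in G}|\langle w,y\rangle|,\qquad \|J\|_G\doteq\max_{w\in G}\|J^\top w\|.$$

Because $K$ is pointed, $G$ spans $\mathbb R^m$, so the last two expressions are norms. Let $|\cdot|_*$ be the norm dual to $|\cdot|_G$. Then

$$|\varphi(y)-\varphi(y')|\le|y-y'|_G,\qquad |Jv|_G\le\|J\|_G\|v\|,\qquad |w|_*\le1\ \text{ for } w\in W.\tag{2}$$

For the Paretian cone we always take $G=\{e_1,\dots,e_m\}$. In that case $|\cdot|_G=\|\cdot\|_\infty$, $|\cdot|_*=\|\cdot\|_1$, and $\|J\|_G$ is the largest norm of a row. Thus the Jacobian $JF$ is $L$-Lipschitz for $\|\cdot\|_G$ exactly when each objective has an $L$-Lipschitz gradient.

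The subproblem at $x\in C$ involves only $J=JF(x)$ and $D=C-x$. For any matrix $J$ and any closed convex set $D\ni0$, define

$$h_J(v)\doteq\varphi(Jv)+\frac{\|v\|^2}2,\qquad v(J)\doteq\operatorname*{argmin}_{v\in D}h_J(v),\qquad \theta(J)\doteq h_J(v(J))\le0,$$

and let $a(J)\doteq\sqrt{2|\theta(J)|}$. We have set the parameter $\hat\beta$ of [10] equal to $1$, which amounts to replacing $F$ by $\hat\beta F$.

**Definition 2.1.** *[10, Definitions 3.1 and 4.2] A vector $v\in D$ is $\sigma$-approximate for $J$ if $h_J(v)\le(1-\sigma)\theta(J)$. It is scalarization compatible, or s-compatible, if $v=P_D(-J^\top w)$ for some $w\in W$, where $P_D$ is the projection onto $D$.*

The exact direction $v(J)$ is s-compatible [10, Proposition 4.1]. For $v=P_D(-J^\top w)$, the number $\langle w,Jv\rangle+\|v\|^2/2$ is the minimum over $D$ of a minorant of $h_J$, so it is at most $\theta(J)$. Consequently, the test

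$$h_J(v)\le(1-\sigma)\Big(\langle w,Jv\rangle+\frac{\|v\|^2}2\Big)\tag{3}$$

implies that $v$ is $\sigma$-approximate. This is condition (17) of [10], recommended there for implementations.

The method of [10] sets $x^{k+1}=x^k+t_kv^k$, where $v^k$ is $\sigma$-approximate at $x^k$. For a fixed $\delta\in(0,1)$, the step $t_k$ is found by backtracking from $t=1$ until

$$F(x^k+tv^k)\preceq F(x^k)+\delta t\,JF(x^k)v^k.\tag{4}$$

We regard a run that stops as an eventually constant sequence. From here on, $\sigma\in(0,1)$. We distinguish two ways of choosing $v^k$.

**Definition 2.2.** *A $\sigma$-rule on $D$ is a map $V\colon\mathbb R^{m\times n}\to D$ such that $V(J)$ is $\sigma$-approximate for every $J$. It is s-compatible if all its values are. A $\sigma$-field for problem (1) is a map $X\colon C\to\mathbb R^n$ such that $X(x)$ is $\sigma$-approximate for $J=JF(x)$ and $D=C-x$.*

Lipschitz constants of rules and of Jacobians always refer to $\|\cdot\|_G$. We denote by $\Lambda(G,n,\sigma)$ the infimum of the Lipschitz constants of all $\sigma$-rules on $D=\mathbb R^n$.

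In the next lemma, item (i) is essentially [10, Lemma 3.2]. The unconstrained multiobjective case of (ii) is in [22].

**Lemma 2.3.** *Fix $D$. Let $a=a(J)$ and $\|J-J'\|_G\le\varepsilon$. Then:*

*(i) $\|v-v(J)\|^2\le2\big(h_J(v)-\theta(J)\big)$ for all $v\in D$. In particular, $\|v(J)\|\le a$, and every $\sigma$-approximate $v$ satisfies $\|v-v(J)\|\le\sqrt\sigma\,a$ and $\|v\|\le2a$.*

*(ii) $|a(J)-a(J')|\le\varepsilon$.*

*(iii) $h_J(v(J'))-\theta(J)\le2a\varepsilon+\varepsilon^2/2$.*

*Proof.* Item (i) holds because $h_J$ is $1$-strongly convex and $h_J(0)=0$.

For (ii), by symmetry it suffices to prove $a(J')\ge a-\varepsilon$ when $\varepsilon<a$. Put $b=\|v(J)\|$ and $t=1-\varepsilon/a$. We have $\varphi(Jv(J))=-(a^2+b^2)/2$ and $tv(J)\in D$. By (2),

$$\theta(J')\le t\Big(-\frac{a^2+b^2}2+\varepsilon b+\frac{tb^2}2\Big)=t\Big(-\frac{a^2}2+\varepsilon\Big(b-\frac{b^2}{2a}\Big)\Big)\le-\frac{(a-\varepsilon)^2}2,$$

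since $b-b^2/(2a)\le a/2$.

For (iii), write $a'=a(J')$. By (2) and (i),

$$h_J(v(J'))\le-\frac{a'^2}2+\varepsilon a'=-\frac{(a'-\varepsilon)^2}2+\frac{\varepsilon^2}2.$$

Finally, (ii) gives $(a'-\varepsilon)^2\ge a^2+2a(a'-\varepsilon-a)\ge a^2-4a\varepsilon$. □

## 3 Lipschitz direction rules

Our first rule penalizes the weights, with a penalty parameter proportional to $|\theta(J)|$. For $H\ge1$, call $\omega\colon W\to\mathbb R$ an *$H$-regularizer* if it is $1$-strongly convex and $H$-Lipschitz, both with respect to $|\cdot|_*$.

**Lemma 3.1.** *Let $m\ge2$. An $H$-regularizer exists in each of these cases:*

*(i) the Paretian cone, with $H=\log(m+1)$;*

*(ii) the Lorentz cone $\{y\colon y_1\ge\|(y_2,\dots,y_m)\|\}$ and $G=\{(1,u)\colon\|u\|=1\}$, with $H=1$;*

*(iii) any $K$ and $G$, with $H=m$.*

*Proof.* For (i), use the shifted entropy $\omega(w)=2\sum_i(w_i+1/m)\log(w_i+1/m)$, as in [2]. Since $\sum_i(w_i+1/m)=2$, the Cauchy–Schwarz inequality gives $\langle\nabla^2\omega(w)u,u\rangle\ge\|u\|_1^2$. The partial derivatives of $\omega$ lie in a common interval of length $2\log(m+1)$. Hence $|\langle\nabla\omega(w),u\rangle|\le\log(m+1)\|u\|_1$ whenever $\sum_iu_i=0$.

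For (ii), we have $|(0,u)|_*=\|u\|$, and $\omega(1,u)=\|u\|^2/2$ works.

For (iii), John's theorem [14] provides an inner product norm $|\cdot|_E$ with $|\cdot|_*\le|\cdot|_E\le\sqrt m\,|\cdot|_*$. Take $\omega(w)=|w|_E^2/2$ and use $|w|_*\le1$ on $W$. □

**Theorem 3.2.** *Suppose that an $H$-regularizer exists. On every closed convex set $D\ni0$ there is an s-compatible $\sigma$-rule that satisfies (3) and has Lipschitz constant at most $1+4\sqrt{H/\sigma}$.*

*Proof.* If $a(J)=0$, put $V(J)=v(J)=0$, which is s-compatible and satisfies (3). Otherwise let $a=a(J)$ and $\lambda=\sigma a^2/(4H)$. The function

$$(v,w)\mapsto\langle w,Jv\rangle+\frac{\|v\|^2}2-\lambda\omega(w)$$

is continuous, strongly convex in $v$ and strongly concave in $w$. It therefore has a unique saddle point $(v,w)$ on $D\times W$. Set $V(J)=v$, and note that $v=P_D(-J^\top w)$.

By (2), the oscillation of $\omega$ on $W$ is at most $2H$. The optimality of $w$ thus gives

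$$\varphi(Jv)-\langle w,Jv\rangle\le2H\lambda=-\sigma\theta(J)\le-\sigma\Big(\langle w,Jv\rangle+\frac{\|v\|^2}2\Big),$$

which is (3).

Now let $\varepsilon=\|J-J'\|_G$, mark the quantities associated with $J'$ by primes, and assume $a\ge a'$. If $a'=0$, Lemma 2.3 yields $\|V(J)-V(J')\|\le2a\le2\varepsilon$, which suffices. Suppose that $a'>0$, and put $p=\|v-v'\|$ and $q=|w-w'|_*$. Adding the optimality conditions for $v$ and $v'$, we obtain

$$p^2\le\langle J^\top w-J'^\top w',v'-v\rangle.$$

The optimality of $w$ and $w'$, together with strong convexity of $\omega$, gives

$$\frac{\lambda+\lambda'}2q^2\le\langle w-w',Jv-J'v'\rangle+(\lambda-\lambda')Hq.$$

The two inner products add up to

$$\langle w,(J-J')(v'-v)\rangle+\langle w-w',(J-J')v\rangle\le\varepsilon p+2a\varepsilon q.$$

Also, $(\lambda-\lambda')H=\sigma(a^2-a'^2)/4\le a\varepsilon/2$ by Lemma 2.3(ii). Therefore

$$p^2\le\varepsilon p+\frac52a\varepsilon q-\frac\lambda2q^2\le\varepsilon p+\frac{25a^2\varepsilon^2}{8\lambda}=\varepsilon p+\frac{25H}{2\sigma}\varepsilon^2,$$

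and so $p\le(1+4\sqrt{H/\sigma})\varepsilon$. □

No bound on the gradients was used. Since the directions are s-compatible, the convergence result [10, Theorem 5.6] applies to them under its hypotheses on $F$.

When there are few variables, it is better to smooth in the space of directions. We need one case of the Brascamp–Lieb inequality [4]: if a probability density on $\mathbb R^n$ is proportional to $e^{-h/\lambda}$, with $h$ $1$-strongly convex, then $\operatorname{Var}\langle\xi,v\rangle\le\lambda$ for each unit vector $\xi$.

**Theorem 3.3.** *For any $K$ and $G$, there is an s-compatible $\sigma$-rule on $\mathbb R^n$ with Lipschitz constant at most $5\sqrt{n/\sigma}$.*

*Proof.* Again put $V(J)=0$ when $a=a(J)$ vanishes. Otherwise let $\lambda=\sigma a^2/(2n)$ and $V(J)=\mathbb E v$, where $v$ has density proportional to $e^{-h_J(v)/\lambda}$.

This density has Gaussian tails. Integration by parts gives

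$$\mathbb E\langle\nabla h_J,Z\rangle=\lambda\,\mathbb E\operatorname{div}Z$$

for locally Lipschitz fields $Z$ which, with their derivatives, grow at most polynomially. Constant fields give $\mathbb E\nabla h_J=0$. Almost everywhere, $\nabla h_J(v)-v$ lies in the compact convex set $J^\top W$. Hence $-V(J)\in J^\top W$, and $V$ is s-compatible.

Let $u(v)=h_J(v)-\theta(J)$. By convexity, $0\le u(v)\le\langle\nabla h_J(v),v-v(J)\rangle$. The choices $Z=v-v(J)$ and $Z=u(v)(v-v(J))$ yield

$$\mathbb Eu\le n\lambda=\sigma|\theta(J)|,\qquad \mathbb Eu^2\le\lambda(n\,\mathbb Eu+n\lambda)\le n(n+1)\lambda^2.\tag{5}$$

By Jensen's inequality, $V(J)$ is $\sigma$-approximate. By Lemma 2.3(i), $(\mathbb E\|v\|^2)^{1/2}\le a+\sqrt{2\mathbb Eu}\le2a$.

Consider $J_t=J+t(J'-J)$ for $t\in[0,1]$, and let $\varepsilon=\|J-J'\|_G$. If $a(J_t)=0$ for some $t$, Lemma 2.3 gives $\|V(J)-V(J')\|\le2a(J)+2a(J')\le2\varepsilon$.

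Otherwise, write $a_t$, $\lambda_t$, $h_t$ for the quantities associated with $J_t$. They are Lipschitz in $t$, and almost everywhere

$$|\partial_th_t(v)|\le\varepsilon\|v\|,\qquad|\partial_t\lambda_t|\le2\varepsilon\lambda_t/a_t.$$

The Gaussian tail bounds are uniform in $t$. So $t\mapsto V(J_t)$ is Lipschitz, and we may differentiate under the integral for almost every $t$. For a unit vector $\xi$,

$$\frac d{dt}\langle\xi,V(J_t)\rangle=-\frac1{\lambda_t}\operatorname{Cov}\big(\langle\xi,v\rangle,\partial_th_t\big)+\frac{\partial_t\lambda_t}{\lambda_t^2}\operatorname{Cov}\big(\langle\xi,v\rangle,h_t\big).$$

By the Cauchy–Schwarz and Brascamp–Lieb inequalities and (5), the absolute value of this derivative is at most

$$\frac{2a_t\varepsilon}{\sqrt{\lambda_t}}+\frac{2\varepsilon}{a_t}\sqrt{\lambda_tn(n+1)}=\Big(2\sqrt{2n/\sigma}+\sqrt{2\sigma(n+1)}\Big)\varepsilon\le5\sqrt{n/\sigma}\,\varepsilon.$$

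Integrating over $t$ finishes the proof. □

## 4 Lower bounds for direction rules

In this section $D=\mathbb R^n$, and s-compatibility is not assumed. We exhibit a $d$-dimensional family of Jacobians on which every $\sigma$-rule must point roughly along the parameter. The divergence theorem then produces a derivative with large trace. For suitable cones, this forces a much larger derivative in a direction that need not be tangent to the family.

For a linear map $T\colon\mathbb R^m\to\mathbb R^d$, write $\|T\|_{G\to2}\doteq\max\{\|Tc\|\colon|c|_G\le1\}$. Assume that some $e\in\mathbb R^m$ satisfies $\langle w,e\rangle=1$ for all $w\in G$. Let $1\le d\le n-1$, $A\in\mathbb R^{m\times d}$ and $\nu>0$ be such that

$$\varphi(Ay)\ge\|y\|\ \text{ for all }y\in\mathbb R^d,\qquad\operatorname{tr}(TA)\le\nu\|T\|_{G\to2}\ \text{ for all }T.\tag{6}$$

Put $\rho=\sqrt\sigma/2$. For $c\in\mathbb R^m$, define the block matrix

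$$J(c)\doteq\big[\,e+c\ \ \ \ 10\rho A\ \ \ \ 0\,\big]\in\mathbb R^{m\times n}.$$

Note that $\|J(c)-J(c')\|_G=|c-c'|_G$.

**Lemma 4.1.** *In this setting, for each $\Lambda>0$ there is $\varepsilon_0\in(0,\sigma]$ with the following property. For every $\Lambda$-Lipschitz $\sigma$-rule $V$ and every $\varepsilon\in(0,\varepsilon_0]$, there are $c,c'\in\mathbb R^m$ and $z_0\in\mathbb R^d$ such that*

$$\|z_0\|\le\rho,\qquad|c-10\rho Az_0|_G\le\sigma,\qquad|c-c'|_G=\varepsilon,$$

*and*

$$\|V(J(c))-V(J(c'))\|\ge\frac{(1-\sigma)d}{80\,\nu\sqrt\sigma}\,\varepsilon.$$

*Proof.* Write vectors of $\mathbb R^n$ as $(-s,y,y')$, with $s\in\mathbb R$ and $y\in\mathbb R^d$. Let $Y(c)$ be the $y$-block of $V(J(c))$.

Take $\|z\|=\rho$ and $J=J(10\rho Az)$. By (6),

$$\varphi\big(J(-s,y,y')\big)=-s+10\rho\,\varphi\big(A(y-sz)\big)\ge-s+10\rho\|y-sz\|.$$

Evaluating $h_J$ at $(-1,z,0)$ shows that $\theta(J)\le-(1-\rho^2)/2$. With $\gamma=(1-\sigma)(1-\rho^2)\in(0,1)$, every $\sigma$-approximate vector therefore satisfies

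$$-s+\frac{s^2}2+10\rho\|y-sz\|\le-\frac\gamma2.$$

This implies $s\ge\gamma/2\ge3(1-\sigma)/8$. Since $(s^2+\gamma)/2\ge s\sqrt\gamma\ge s\gamma$, it also implies

$$10\rho\|y-sz\|\le s(1-\gamma)\le s(\sigma+\rho^2)=5s\rho^2.$$

Hence $\langle y,z\rangle\ge s\rho^2/2$, and so

$$\langle Y(10\rho Az),z\rangle\ge\frac3{16}(1-\sigma)\rho^2\quad\text{whenever }\|z\|=\rho.\tag{7}$$

Let $t=\min\{\sigma,(1-\sigma)\rho/(16\Lambda)\}$. Let $\tilde Y$ be the convolution of $Y$ with a fixed smooth probability density supported in $\{|c|_G\le t\}$. Then $\|\tilde Y-Y\|\le\Lambda t$, so (7) holds for $\tilde Y$ with $1/8$ in place of $3/16$.

By the divergence theorem, the mean divergence of $z\mapsto\tilde Y(10\rho Az)$ over the ball $\|z\|\le\rho$ is at least $(1-\sigma)d/8$. Choose a point $z_0$ of the ball where the divergence is at least this large. Let $T$ be the derivative of $\tilde Y$ at $\bar c=10\rho Az_0$. Then $10\rho\operatorname{tr}(TA)\ge(1-\sigma)d/8$. By (6), there is $\xi$ with $|\xi|_G=1$ and

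$$\|T\xi\|\ge\frac{(1-\sigma)d}{40\,\nu\sqrt\sigma}.$$

The second derivatives of $\tilde Y$ are bounded in terms of $\Lambda$ and the chosen density. So there is $\varepsilon_0\in(0,\sigma]$, the same for all $\Lambda$-Lipschitz rules, such that

$$\|\tilde Y(\bar c+\varepsilon\xi)-\tilde Y(\bar c)\|\ge\frac{(1-\sigma)d}{80\,\nu\sqrt\sigma}\,\varepsilon\quad\text{for }0<\varepsilon\le\varepsilon_0.$$

The difference on the left is an average of the vectors $Y(c+\varepsilon\xi)-Y(c)$ with $|c-\bar c|_G\le t$. One of them is at least as long as the average. Take that $c$ and $c'=c+\varepsilon\xi$. □

We can now prove the main result. From here on, $N\doteq\min\{n,\log m\}$.

**Theorem 4.2.** *For the Paretian cone, $m,n\ge2$ and $\sigma\in(0,1)$,*

$$\frac{1-\sigma}{400}\sqrt{\frac N\sigma}\le\Lambda(G,n,\sigma)\le7\sqrt{\frac N\sigma}.$$

*The upper bound is achieved by an s-compatible rule.*

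*Proof.* For $m\ge2$ we have $1+4\sqrt{\log(m+1)/\sigma}\le7\sqrt{(\log m)/\sigma}$. The upper bound thus follows from Lemma 3.1(i) and Theorems 3.2 and 3.3.

For the lower bound, take $e=(1,\dots,1)$ and

$$d=\min\big\{n-1,\max\{1,\lfloor\log_3m\rfloor\}\big\}\ge N/3.$$

Choose a maximal set of unit vectors in $\mathbb R^d$ with mutual distances at least $1$. A comparison of volumes shows that it has at most $3^d$ elements, and it has two elements if $d=1$. So we can list it as $u_1,\dots,u_m$, with repetitions if needed. By maximality, $\max_i\langle u_i,y\rangle\ge\|y\|/2$ for all $y$. The matrix $A$ with rows $2u_i^\top$ therefore satisfies the first condition in (6).

For the second condition, let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$. Choosing signs, we see that

$$\sum_i|\langle Te_i,\zeta\rangle|\le\|T\|_{G\to2}\|\zeta\|.$$

Taking expectations gives $\sqrt{2/\pi}\sum_i\|Te_i\|\le\sqrt d\,\|T\|_{G\to2}$. Hence

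$$\operatorname{tr}(TA)=2\sum_i\langle Te_i,u_i\rangle\le\sqrt{2\pi d}\,\|T\|_{G\to2}.$$

Apply Lemma 4.1 with $\nu=\sqrt{2\pi d}$, noting that $80\sqrt{6\pi}<400$. □

The same lemma shows that the geometry of the cone matters.

**Theorem 4.3.** *Let $n\ge2$, $m\ge3$ and $\sigma\in(0,1)$. There is an absolute constant $\kappa_1>0$ such that:*

*(i) For every $K$ and $G$, $\ \Lambda(G,n,\sigma)\le5\sqrt{\min\{n,m\}/\sigma}$.*

*(ii) For $K=\{y\colon y_1\ge|y_2|+\dots+|y_m|\}$ and $G=\{1\}\times\{-1,1\}^{m-1}$,*
$$\Lambda(G,n,\sigma)\ge\kappa_1(1-\sigma)\sqrt{\min\{n,m\}/\sigma}.$$

*(iii) For the Lorentz cone, with $G$ as in Lemma 3.1(ii),*
$$\frac{1-\sigma}{80\sqrt\sigma}\le\Lambda(G,n,\sigma)\le\frac5{\sqrt\sigma}.$$

*The upper bounds are achieved by s-compatible rules.*

*Proof.* The upper bounds follow from Lemma 3.1 and Theorems 3.2 and 3.3. For the lower bounds we use Lemma 4.1 with $e=e_1$. In (iii), condition (6) holds with $d=1$, $A=e_2$ and $\nu=1$.

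In (ii), we have $|\cdot|_G=\|\cdot\|_1$. Let $d=\min\{n-1,\lfloor(m-1)/2\rfloor\}\ge\min\{n,m\}/4$. By Kashin's theorem [17], there are an absolute constant $\kappa_0>0$ and a $2d\times d$ matrix $E$ with orthonormal columns such that $\|Ey\|_1\ge\kappa_0\sqrt d\,\|y\|$ for all $y$. Put $E/(\kappa_0\sqrt d)$ in rows $2,\dots,2d+1$ of $A$, and zeros elsewhere. Then $\varphi(Ay)\ge\|y\|$.

The rows $A_i$ satisfy $\sum_i\|A_i\|^2=\kappa_0^{-2}$, and at most $2d$ of them are nonzero. So

$$\operatorname{tr}(TA)\le\sum_i\|Te_i\|\,\|A_i\|\le\frac{\sqrt{2d}}{\kappa_0}\|T\|_{G\to2},$$

and we may take $\nu=\sqrt{2d}/\kappa_0$. □

## 5 Sensitivity analysis

Theorem 4.2 compares the directions at two Jacobians. We now show that two runs of the method can meet such a pair at every iteration.

Let $K=\mathbb R^m_+$, $C=\mathbb R^n$ and $\delta\le1/4$. Let $\mathcal F$ be the class of $C^\infty$ maps $F=(f_1,\dots,f_m)$ for which all eigenvalues of all Hessians $\nabla^2f_i(x)$ lie in $[1/4,3/4]$. A $\sigma$-approximate direction satisfies $\|v\|^2/2\le-\langle\nabla f_i(x),v\rangle$ for each $i$. For $F\in\mathcal F$, it follows that

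$$f_i(x+v)\le f_i(x)+\langle\nabla f_i(x),v\rangle+\tfrac38\|v\|^2\le f_i(x)+\tfrac14\langle\nabla f_i(x),v\rangle.$$

Thus (4) always accepts the unit step, and the method with rule $V$ reads $x^{k+1}=x^k+V(JF(x^k))$. For comparison, the exact method with one objective contracts distances by the factor $3/4$ on this class.

**Theorem 5.1.** *There are absolute constants $\kappa_2,\sigma_0>0$ such that the following holds in this setting, for $m,n\ge2$ and $0<\sigma\le\sigma_0$.*

*(i) There is an s-compatible $\sigma$-rule for which any two runs on the same $F\in\mathcal F$ satisfy*
$$\|\tilde x^j-x^j\|\le\big(7\sqrt{N/\sigma}\big)^j\|\tilde x^0-x^0\|\quad\text{for all }j.$$

*(ii) For every Lipschitz $\sigma$-rule and every $k\ge1$, there are $F\in\mathcal F$ and $x^0\ne\tilde x^0$ whose runs satisfy*
$$\|\tilde x^j-x^j\|\ge\big(\kappa_2\sqrt{N/\sigma}\big)^j\|\tilde x^0-x^0\|\quad\text{for }j=0,\dots,k.$$

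*Proof.* Item (i) follows from Theorem 4.2, because $1+\frac34\cdot7\sqrt{N/\sigma}\le7\sqrt{N/\sigma}$.

For (ii), let $V$ be $\Lambda$-Lipschitz and put $\Lambda_0=(1-\sigma)\sqrt{N/\sigma}/400$. With the matrix $A$ used for Theorem 4.2, the vectors from Lemma 4.1 satisfy $\|c\|_\infty,\|c'\|_\infty\le20\rho^2+2\sigma=7\sigma$. So every row of $J(c)$ and $J(c')$ lies within $7\sigma+20\rho\le17\sqrt\sigma$ of $e_1$.

Given $g\ne0$, choose an orthogonal matrix $U$ with $Ue_1=g/\|g\|$. The map $J\mapsto\|g\|^{-1}U^\top V(\|g\|JU^\top)$ is again a $\Lambda$-Lipschitz $\sigma$-rule, and we apply Lemma 4.1 to it. Thus, whenever $0<\varepsilon\le\varepsilon_0\|g\|$, there are matrices $J,J'$ whose rows all lie within $17\sqrt\sigma\|g\|$ of $g$, with

$$\|J-J'\|_G=\varepsilon,\qquad\|V(J)-V(J')\|\ge\Lambda_0\varepsilon.\tag{8}$$

Here $\varepsilon_0$ does not depend on $g$.

The vector $-v(J)$ is a convex combination of the rows of $J$, and $a(J)$ is at most the norm of any row. The same holds for $J'$. If $\sqrt\sigma\le1/100$, Lemma 2.3(i) therefore gives

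$$\|V(J)+g\|\le\|g\|/5,\qquad\|V(J')+g\|\le\|g\|/5.\tag{9}$$

Next we fix the constants. Take a smooth radial function $\chi$ equal to $1$ on the ball of radius $1/2$ and supported in the unit ball, with a profile independent of $n$. There is an absolute constant $M\ge1$ such that, for $r>0$, $p\in\mathbb R^n$ and symmetric $B$, the function

$$\psi_{r,p,B}(x)\doteq\chi(x/r)\Big(\langle p,x\rangle+\tfrac12\langle Bx,x\rangle\Big)$$

has Hessian of norm at most $M(\|p\|/r+\|B\|)$. Put $\eta=1/(8M)$. Choose $\sigma_0\le10^{-4}$ so that $43M\sqrt{\sigma_0}\le1/8$, and so that $\eta\Lambda_0\ge4$ for all $\sigma\le\sigma_0$. This choice is absolute because $N\ge\log2$.

We construct the two runs first and the objective afterwards. Start with $\|x^0\|=1$ and a small nonzero $\Delta^0$, where $\Delta^j\doteq\tilde x^j-x^j$. Suppose that $j<k$ and

$$0<\|\Delta^j\|\le\min\{\varepsilon_0,1/20\}\,\|x^j\|.\tag{10}$$

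Apply (8) with $g=x^j/2$ and $\varepsilon=\eta\|\Delta^j\|$. Obtain $\tilde J_j$ by adding $\Delta^j/2$ to each row of $J$. By the triangle inequality, one of $J,J'$, which we call $J_j$, satisfies $\|V(\tilde J_j)-V(J_j)\|\ge\Lambda_0\varepsilon/2$. Set

$$x^{j+1}=x^j+V(J_j),\qquad\tilde x^{j+1}=\tilde x^j+V(\tilde J_j).$$

Using $\eta\Lambda_0\ge4$, the bound $\|\tilde J_j-J_j\|_G\le\|\Delta^j\|$, and (9), we get

$$\frac{\eta\Lambda_0}4\le\frac{\|\Delta^{j+1}\|}{\|\Delta^j\|}\le1+\Lambda,\qquad\frac25\le\frac{\|x^{j+1}\|}{\|x^j\|}\le\frac35.\tag{11}$$

The ratio $\|\Delta^j\|/\|x^j\|$ grows by a factor of at most $\frac52(1+\Lambda)$ per step. So (10) holds for all $j<k$ if $\Delta^0$ is small enough.

Let $r_j=\|x^j\|/5$. Row $i$ of $J_j$ has the form $x^j/2+p_{ij}$, with $\|p_{ij}\|\le43\sqrt\sigma\,r_j$. Row $i$ of $\tilde J_j-J_j$ has the form $\Delta^j/2+q_{ij}$, with $\|q_{ij}\|\le\eta\|\Delta^j\|$. A suitable multiple of a reflection, or of the identity, is a symmetric matrix $B_{ij}$ with $B_{ij}\Delta^j=q_{ij}$ and $\|B_{ij}\|\le\eta$. Define

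$$f_i(x)\doteq\frac{\|x\|^2}4+\sum_{j=0}^{k-1}\psi_{r_j,p_{ij},B_{ij}}(x-x^j).$$

By (11), the balls with centers $x^j$ and radii $r_j$ are disjoint. Each term of the sum has Hessian of norm at most $1/4$, so $F\in\mathcal F$. Since $\|\Delta^j\|<r_j/2$, we have $JF(x^j)=J_j$ and $JF(\tilde x^j)=\tilde J_j$ for $j<k$. The two sequences are therefore runs of the method on $F$, and (11) proves (ii) with $\kappa_2=\eta/3200$. □

## 6 Lipschitz fields without the restriction to rules

A rule sees only the current Jacobian. We now let the direction at $x$ depend on all of $F$. Without constraints, the dependence on the dimensions and on the cone then disappears. Convexity is not needed.

**Theorem 6.1.** *Let $C=\mathbb R^n$, let $K$ and $G$ be arbitrary, and let $JF$ be $L$-Lipschitz with $L>0$. For every $\sigma\in(0,1)$, problem (1) has a $\sigma$-field with Lipschitz constant at most $5L/\sqrt\sigma$.*

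*Proof.* Put $M=5L/\sqrt\sigma$ and $u_z=v(JF(z))/M$. Let $S\subset\mathbb R^n\times\mathbb R^n\times\mathbb R$ be the closed convex hull of the points

$$P_z\doteq\big(z,\ u_z,\ \|z\|^2-\|u_z\|^2\big),\qquad z\in\mathbb R^n.$$

For $x\in\mathbb R^n$, define

$$Q_x(z,u,t)\doteq t+\|z\|^2+\|u\|^2-4\langle x,z\rangle+2\|x\|^2.$$

Lemma 2.3 gives $\|u_z\|\le a(JF(0))/M+\|z\|/5$, so $t$ is bounded below on $S$. Hence $Q_x$ is coercive on $S$. It has a unique minimizer $(z(x),u(x),t(x))$ there, since it is strictly convex in $(z,u)$ and strictly increasing and linear in $t$. We claim that $X(x)\doteq Mu(x)$ is the required field.

For every $(z,u,t)\in S$, optimality gives

$$Q_x(z,u,t)\ge\min_SQ_x+\|z-z(x)\|^2+\|u-u(x)\|^2.$$

Apply this at $x$ and at $x'$, each time to the other minimizer, and add. With $\Delta z=z(x)-z(x')$, we obtain

$$2\|\Delta z\|^2+2\|u(x)-u(x')\|^2\le4\langle x-x',\Delta z\rangle\le2\|x-x'\|^2+2\|\Delta z\|^2.$$

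So $X$ is $M$-Lipschitz.

It remains to check that $X(x)$ is $\sigma$-approximate. Fix $x$, and let $J=JF(x)$ and $a=a(J)$. For a finite convex combination $P=(\bar z,\bar u,\bar t)=\sum_j\alpha_jP_{z_j}$, expanding the squares gives

$$Q_x(P)=\sum_j\alpha_j\|z_j-x\|^2+\|\bar z-x\|^2-\sum_j\alpha_j\|u_{z_j}-\bar u\|^2.\tag{12}$$

In particular, $\min_SQ_x\le Q_x(P_x)=0$.

Put $E=L\big(\sum_j\alpha_j\|z_j-x\|^2\big)^{1/2}$. By convexity and Lemma 2.3(iii),

$$h_J(M\bar u)-\theta(J)\le\sum_j\alpha_j\big(h_J(Mu_{z_j})-\theta(J)\big)\le2aE+\frac{E^2}2.\tag{13}$$

The mean minimizes the average squared distance. So Lemma 2.3(i) and (13) imply

$$M^2\sum_j\alpha_j\|u_{z_j}-\bar u\|^2\le\sum_j\alpha_j\|Mu_{z_j}-v(J)\|^2\le4aE+E^2.$$

Substituting in (12), we get

$$E^2\le\frac\sigma{25}(4aE+E^2)+L^2Q_x(P).$$

Let $P$ tend to the minimizer of $Q_x$ through finite convex combinations. Then $\limsup E\le4\sigma a/(25-\sigma)\le\sigma a/6$. Passing to the limit in (13),

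$$h_J(X(x))-\theta(J)\le\frac{\sigma a^2}3+\frac{\sigma^2a^2}{72}\le\frac{\sigma a^2}2=\sigma|\theta(J)|.\qquad\square$$

Svaiter's example shows that the order $L/\sqrt\sigma$ cannot be lowered in general. For $F(x)=(\|x\|^2/2,\,x_1)$ on $\mathbb R^2$ and each $s\in(0,1)$, the proof of [22, Proposition 3.2] gives two points at distance $s^2$, with $|\theta|\le1/2$ at both, whose exact directions are at distance $s$. Let $\sigma<1/16$ and take $s=4\sqrt\sigma$. By Lemma 2.3(i), every $\sigma$-field has Lipschitz constant at least $(s-2\sqrt\sigma)/s^2=1/(8\sqrt\sigma)$, while $L=1$.

With constraints, Theorem 3.2 still controls changes in the Jacobian at a fixed point. When the point moves, however, so does $D=C-x$. One linear constraint is then enough to rule out Lipschitz continuity.

**Proposition 6.2.** *Let $K=\mathbb R^2_+$, $C=\{x\in\mathbb R^2\colon x_2\ge0\}$ and*

$$F(x)=\Big(\frac{\|x\|^2}2,\ x_2+\mu\frac{\|x\|^2}2\Big),\qquad0\le\mu\le\frac{1-\sigma}{12}.$$

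*No $\sigma$-field is Hölder continuous with an exponent above $1/2$ on a neighborhood of the origin in $C$.*

*Proof.* Let $X$ be a $\sigma$-field. For $0<t\le1/2$, consider $x=(t,0)$ and $x'=(t,t^2)$.

Feasible directions at $x$ have $v_2\ge0$, so the second objective gives $h_{JF(x)}(v)\ge-\mu t\|v\|+\|v\|^2/2$. Hence $\|X(x)\|\le2\mu t\le(1-\sigma)t/6$.

At $x'$, the direction $-x'$ is feasible, and both directional derivatives along it are at most $-t^2$. Thus $\theta(JF(x'))\le-t^2+(t^2+t^4)/2\le-3t^2/8$. The first objective now gives

$$-\|x'\|\,\|X(x')\|\le h_{JF(x')}(X(x'))\le-\tfrac38(1-\sigma)t^2.$$

As $\|x'\|\le9t/8$, we get $\|X(x')\|\ge(1-\sigma)t/3$. Therefore

$$\|X(x')-X(x)\|\ge\frac{1-\sigma}6\,\|x'-x\|^{1/2},$$

and the claim follows on letting $t\to0$. □

The choice $\mu=0$ gives one problem that works for all $\sigma<1$. For a given $\sigma$, taking $\mu>0$ makes both objectives strongly convex.

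## 7 Final remarks

For multiobjective problems, the rule of Theorem 3.2 only adds a shifted entropy term to the usual dual subproblem, with a coefficient proportional to $\sigma|\theta(J)|/\log(m+1)$. It passes the test recommended in [10]. Without constraints, and when $n\ge\max\{2,\log m\}$ and $\sigma\le1/2$, no rule has a Lipschitz constant smaller by more than an absolute factor. Our estimates refer to exact evaluation of the rules, including the value $\theta(J)$. We make no claim about their computational cost, or about that of the field in Theorem 6.1.

The lower bounds of Sections 4 and 5 concern deterministic rules that use only the current Jacobian. Theorem 5.1 bounds the separation of runs over finitely many iterations, and it does not assert that their limits differ.

The field in Theorem 6.1 averages exact directions taken at other points, so it need not be s-compatible. Consider unconstrained multiobjective problems with $m,n\ge2$, $L$-Lipschitz gradients and small $\sigma$. Our results place the best worst-case constant for *s-compatible fields* between the orders $L/\sqrt\sigma$ and $L\sqrt{N/\sigma}$. We do not know whether it can be bounded independently of $m$ and $n$.
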